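\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\grad}{\nabla_{\!\dot H^1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title[Convergence of the back-and-forth method]{Optimal transport without regularity:\\ convergence of the back-and-forth method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
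We prove that the back-and-forth method of Jacobs and L\'eger converges for every pair of bounded densities on a convex body in $\R^d$ and every cost $h(y-x)$ with $h$ even and strictly convex. The steps may be chosen by a line search or may decrease slowly to zero. Nothing is assumed about the iterates, the densities may vanish, and the optimal map may be discontinuous. For the quadratic cost, the dual gap after $n$ iterations is $O(n^{-(d+1)/(3d-1)})$. This follows from an ascent inequality whose error term has the optimal order. We also give polynomial densities for which the convergence is not exponential.
\end{abstract}
\maketitle

\section{Introduction}

Kantorovich duality turns the search for an optimal transport map into the maximization of a concave functional, and it is natural to attack this problem by gradient ascent \cite{CWVB}. The back-and-forth method of Jacobs and L\'eger \cite{JL} is a particularly effective scheme of this kind. Each of its steps needs one Poisson solve and one $c$-transform, and it performs very well on densities that vanish on large sets and on maps with jumps. It has since been adapted to gradient flows \cite{JLL}, and related schemes are used for barycenters \cite{KZZC}.

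Much less is known in theory. The guarantee in \cite[Propositions 1 and 2]{JL} concerns the quadratic cost. It says that the dual value does not decrease, provided that every iterate satisfies $(1-\lambda^{-1})\mathrm{Id}\le D^2\phi\le(1-\lambda)\mathrm{Id}$ for a fixed $\lambda>0$. Convergence is not asserted, and iterates obeying these bounds cannot approach a map with a jump. Kim, Zhou, Zhu and Chen \cite{KZZC} obtain the rate $n^{-1/2}$ for the best iterate of a different scheme, which never replaces the potential by a $c$-transform. They assume that the iterates are continuous and that their gradients stay bounded in $\dot H^1$. The closest work is that of Ganedi and Kouhkouh \cite{GK}. For strictly convex $C^{1,\alpha}$ costs, they mollify the ascent direction, send the step size to zero, and prove that the resulting flow converges without Hessian bounds. For bounded densities their rate is $1/\log t$, and it becomes $1/t$ for power costs when the mollification is annealed. They leave the back-and-forth iteration itself open.

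Here we treat that iteration, with its exact gradient and with positive step sizes, for the whole class of costs considered in \cite{JL}. The only assumption on the densities is an upper bound $M$. With a line search, the dual value increases to its maximum and the maps converge to the optimal map. For the quadratic cost in dimension $d$, the dual gap after $n$ iterations is at most
\[
C\,M\,n^{-\frac{d+1}{3d-1}},
\]
where $C$ depends only on the domain. The exponent is $1$, $3/5$ and $1/2$ for $d=1,2,3$. The same bound holds for an explicit sequence of steps, and every power cost has an algebraic rate (Corollary~\ref{cor:rates}).

\subsection{Overall approach}

Let $J$ be the dual functional, let $\rho$ be the image of the source density $\mu$ under the current map, and let $\nu$ be the target. The method moves the potential $\phi$ in the direction $g=(-\Delta)^{-1}(\nu-\rho)$. For the quadratic cost and $d\ge2$, our main estimate (Theorem~\ref{thm:ascent}) reads
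\begin{equation}\label{eq:intro}
J(\phi+\sigma g)-J(\phi)\ge a\,\sigma\norm{\nabla g}_{L^1}^2-CM(M\sigma)^{\frac{2d}{d-1}},\qquad 0<\sigma\le a_0/M .
\end{equation}
The constants depend only on the domain, and $\phi$ is arbitrary. The estimate can therefore be applied again after each $c$-transform. The power $2d/(d-1)$ cannot be increased (Proposition~\ref{prop:sharp}).

There are two obstacles to \eqref{eq:intro}. The first is that $\rho$ may be singular, so that $g$ may be unbounded and have infinite energy. However, $\Delta g\ge-M$, so all singularities of $g$ point downwards, and lowering a potential can only raise its $c$-transform. In the proof we may thus replace $g$ by a majorant with bounded Laplacian. We obtain this majorant from an obstacle problem, a form of the partial balayage of Gustafsson and Sakai \cite{GS}. If the Laplacian is capped at $2M$, the complementarity condition pays for the replacement.

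The second obstacle is that the Hessian of $J$ is unbounded on $\dot H^1$ when $d\ge2$. We show that it is controlled by a measure which gives mass $O(r)$ to balls of radius $r$, whatever the potential. On functions varying at scale $\ell$, it therefore has size at most $\ell^{1-d}$. The argument uses two known devices. One is to smooth the $c$-transform so that its second variation becomes a variance, as in entropic transport \cite{Del}. The other is to bound the total curvature of a Lipschitz convex function by the divergence theorem, as in \cite{CDM,Ford}. We localize the second device in the target variable and extend it to all strictly convex costs.

\subsection{Future work and paper outline}

Like the guarantees of \cite{JL}, our results concern the method before spatial discretization. We do not know the optimal convergence exponent for $d\ge2$; for the quadratic cost and steps at most $1/M$ it lies between $(d+1)/(3d-1)$ and $1$. For a constant step we prove convergence up to an explicit error, and we show that monotonicity can fail. Whether convergence itself can fail for small constant steps remains open.

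Section~\ref{sec:background} fixes the setting and defines the gradient when $\rho$ is singular. Section~\ref{sec:main} states the ascent inequality and the convergence theorem. Section~\ref{sec:examples} describes the line search and two lower bounds. The proofs are collected in the appendix.

\section{Background}\label{sec:background}

\subsection{Optimal transport and the \texorpdfstring{$c$}{c}-transform}

Throughout, $\Om\subset\R^d$ is compact and convex with nonempty interior, and $\mu,\nu$ are probability densities on $\Om$ with $\mu,\nu\le M$. The cost is $c(x,y)=h(y-x)$, where $h\colon\R^d\to\R$ is even and strictly convex. We do not assume that $h$ is differentiable. Let $L$ be its Lipschitz constant on $\Om-\Om$. We write $\norm{\cdot}_s$ for the norm of $L^s(\Om,dx)$. Unless stated otherwise, $C$ denotes a constant depending only on $\Om$, which may change from line to line.

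Let $\phi\colon\Om\to[-\infty,\infty)$ be upper semicontinuous and not identically $-\infty$. Its $c$-transform
\[
\phi^c(x)=\min_{y\in\Om}\,\big[c(x,y)-\phi(y)\big]
\]
is $L$-Lipschitz, and functions of this form are called $c$-concave. One has $\phi^{cc}\ge\phi$ and $\phi^{ccc}=\phi^c$. If $\phi^c$ is differentiable at an interior point $x$, every minimizer $y$ satisfies $-\nabla\phi^c(x)\in\partial h(y-x)$. By strict convexity this determines $y$, which we denote by $T_\phi(x)$. Thus $T_\phi$ is defined almost everywhere, and $T_\phi=T_{\phi^{cc}}$.

The two dual functionals are
\[
J(\phi)=\int\phi\,d\nu+\int\phi^c\,d\mu,\qquad I(\psi)=\int\psi^c\,d\nu+\int\psi\,d\mu .
\]
Both have the optimal transport cost $J_*$ as their maximum. Moreover, $J$ has a $c$-concave maximizer $\phi_*$, and $T_*=T_{\phi_*}$ is the unique optimal map from $\mu$ to $\nu$; see \cite{GM} or \cite[Chapter 1]{San}. From $\phi^{cc}\ge\phi$ we get
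\begin{equation}\label{eq:transform}
J(\phi)\le J(\phi^{cc})=I(\phi^c),\qquad I(\psi)\le I(\psi^{cc})=J(\psi^c).
\end{equation}
For continuous $\phi$, put $\gamma_\phi(x,y)=c(x,y)-\phi(y)-\phi^c(x)\ge0$. The \emph{dual gap} is
\begin{equation}\label{eq:gap}
E(\phi)=J_*-J(\phi)=\int\gamma_\phi\big(x,T_*(x)\big)\,d\mu(x).
\end{equation}

\begin{definition}
For $\delta\in(0,1]$, let $\kappa(\delta)$ be the largest $\kappa\le1$ such that
\[
(\xi-\xi')\cdot(z-z')\ge\kappa\,|z-z'|^2
\]
whenever $z,z'\in\Om-\Om$, $|z-z'|\ge\delta$, $\xi\in\partial h(z)$ and $\xi'\in\partial h(z')$. We say that $h$ is \emph{of type $p\ge2$} if there is $\kappa_0>0$ with $\kappa(\delta)\ge\kappa_0\delta^{p-2}$ for all $\delta\in(0,1]$.
\end{definition}

Since $\partial h$ is strictly monotone and its graph over $\Om-\Om$ is compact, $\kappa(\delta)$ is always positive. The quadratic cost $\frac12|z|^2$ has $\kappa\equiv1$. For exponents greater than one, $|z|^s/s$ is of type $\max(2,s)$, and $\sum_i|z_i|^{p_i}/p_i$ is of type $\max(2,p_1,\dots,p_d)$.

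The gap controls the error in the map.

\begin{lemma}\label{lem:maps}
For every continuous $\phi$ and every $\delta\in(0,1]$,
\[
\norm{T_\phi-T_*}_{L^1(\mu)}\le C\Big(\sqrt{M E(\phi)/\kappa(\delta)}+M\delta\Big).
\]
\end{lemma}

Bounds of this kind are known. For the quadratic cost see \cite{CPP} and \cite{Ford}, the latter building on work of M\'erigot, and for $C^{1,\alpha}$ costs see \cite{GK}. We derive the version above in the appendix because we need it for every strictly convex $h$.

\subsection{The \texorpdfstring{$\dot H^1$}{H1}-gradient}

Let $P_t$ be the Neumann heat semigroup of $\Om$ and $H_t$ its kernel. We use the estimates
\begin{equation}\label{eq:kernel}
\begin{aligned}
0\le H_t(y,z)&\le Ct^{-d/2}e^{-|y-z|^2/(Ct)}&&(0<t\le1),\\
|\nabla_yH_t(y,z)|&\le Ct^{-(d+1)/2}e^{-|y-z|^2/(Ct)}&&(t>0),
\end{aligned}
\end{equation}
which hold on every compact convex domain by \cite[Theorem 3.2.9]{Dav} and \cite[Theorem 1.2]{WY}. In particular,
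\begin{equation}\label{eq:smoothing}
\norm{\nabla P_tF}_s\le Ct^{-1/2}\norm{F}_s\qquad(s\in\{1,\infty\},\ t>0),
\end{equation}
and for $s=1$ we may take $F$ to be a finite measure. If $F$ has total mass zero, the spectral gap and \eqref{eq:kernel} show that $P_tF$ decays exponentially in $W^{1,\infty}$ as $t\to\infty$.

Let $\cD$ be the set of $f\in H^1(\Om)$ with bounded Neumann Laplacian. This means that there is $\Delta f\in L^\infty$ with $\int\nabla f\cdot\nabla\zeta=-\int\zeta\,\Delta f$ for all $\zeta\in H^1(\Om)$. For $f\in\cD$ we have
\begin{equation}\label{eq:duhamel}
f=P_tf-\int_0^tP_s\Delta f\,ds,
\end{equation}
and therefore
\begin{equation}\label{eq:lip}
\Lip(f-P_tf)\le C\sqrt t\,\norm{\Delta f}_\infty,\qquad\Lip(f)\le C\norm{\Delta f}_\infty .
\end{equation}
We always use the Lipschitz representative of $f$.

Now let $\phi$ be continuous and $\rho=T_{\phi\#}\mu$. The gradient used in \cite{JL} is $(-\Delta)^{-1}(\nu-\rho)$. As the $c$-transform depends on pointwise values, we have to specify a representative. Set
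\[
g^t=\int_t^\infty P_s(\nu-\rho)\,ds\qquad(t>0).
\]
Then $g^t\in\cD$ and $\partial_tg^t=\Delta g^t=P_t(\rho-\nu)\ge-M$. Hence $g^t+Mt$ decreases as $t\downarrow0$.

\begin{definition}
We define $\grad J(\phi)$ to be the pointwise limit $g=\lim_{t\downarrow0}g^t$. The gradient $\grad I(\psi)$ is defined by exchanging $\mu$ and $\nu$.
\end{definition}

This is the usual Green potential of $\nu-\rho$. It is upper semicontinuous with values in $[-\infty,\infty)$, and it is the continuous mean-zero solution of the Neumann problem whenever one exists. By construction and \eqref{eq:smoothing},
\begin{equation}\label{eq:approx}
g\le g^t+Mt,\qquad\norm{g-g^t}_1\le2t,\qquad\norm{\nabla(g-g^t)}_1\le C\sqrt t .
\end{equation}
Letting $t\to0$ in the equation for $g^t$ gives
\begin{equation}\label{eq:weak}
\int f\,d(\nu-\rho)=\int\nabla f\cdot\nabla g\qquad\text{for every Lipschitz }f .
\end{equation}
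Thus $g$ always lies in $W^{1,1}$, and $J(\phi+\sigma g)$ is finite for all $\sigma>0$. On the other hand, $g\notin\dot H^1$ if $d\ge2$ and $\rho$ has an atom.

\section{The back-and-forth method}\label{sec:main}

We consider the iteration of \cite{JL}, with step sizes $\sigma_k\ge0$ indexed by $k=0,\frac12,1,\frac32,\dots$. A step of size zero leaves the potential unchanged.

\begin{algo}
Start from any $c$-concave $\phi_0$, for example $\phi_0=0$, put $\psi_0=\phi_0^c$, and repeat
\begin{align*}
\phi_{n+\frac12}&=\phi_n+\sigma_n\grad J(\phi_n),&\psi_{n+\frac12}&=(\phi_{n+\frac12})^c,\\
\psi_{n+1}&=\psi_{n+\frac12}+\sigma_{n+\frac12}\grad I(\psi_{n+\frac12}),&\phi_{n+1}&=(\psi_{n+1})^c .
\end{align*}
\end{algo}

By Section~\ref{sec:background}, all iterates are well defined. We write $S_n=\sigma_0+\sigma_{1/2}+\dots+\sigma_{n-1/2}$ for the sum of the steps taken in the first $n$ iterations.

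\subsection{\texorpdfstring{$\dot H^1$}{H1}-gradient ascent}

The first result concerns a single step. Since the cost is symmetric, it applies equally to $I$.

\begin{theorem}\label{thm:ascent}
There are constants $a_0\in(0,1]$ and $a,C_0>0$, depending only on $\Om$, with the following property. For $\delta\in(0,1]$, set
\[
\bar\sigma(\delta)=\frac{a_0}{M}\,\kappa(\delta)\,\delta^{\frac{d-1}{d+1}} .
\]
Let $\phi$ be any continuous function and let $g=\grad J(\phi)$. Then, for $0<\sigma\le\bar\sigma(\delta)$,
\begin{equation}\label{eq:ascent}
J(\phi+\sigma g)-J(\phi)\ge\sigma\Big(a\norm{\nabla g}_1^2-C_0M^2\delta\Big).
\end{equation}
If $T_{\phi\#}\mu\le\nu+2M$, then $a\norm{\nabla g}_1^2$ can be replaced by $\frac12\norm{\nabla g}_2^2$.
\end{theorem}

\begin{remark}
For the quadratic cost and $d\ge2$, the choice $\delta=(M\sigma/a_0)^{(d+1)/(d-1)}$ gives \eqref{eq:intro}. For the quadratic cost and $d=1$, the bound $\bar\sigma$ does not depend on $\delta$, so the error term disappears.
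\end{remark}

\subsection{Back-and-forth updates}

At a given step, let $G(\sigma)$ be the gain produced by the step size $\sigma$. For the first half of an iteration this is $J(\phi_n+\sigma\grad J(\phi_n))-J(\phi_n)$, and for the second half it is the corresponding quantity for $I$. We say that the steps are chosen by \emph{line search} if each of them satisfies
\begin{equation}\label{eq:linesearch}
G(\sigma_k)\ge\frac12\sup_{0\le\sigma\le1/M}G(\sigma).
\end{equation}
Repeated halving achieves this; see Section~\ref{sec:steps}.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $\Om$ and $h$, such that the following holds for every $\delta\in(0,1]$.
\begin{enumerate}[(i)]
\item If $n_0<n$ are integers and $0<\sigma_k\le\bar\sigma(\delta)$ for $n_0\le k<n$, then
\[
E(\phi_n)\le C\Big(\frac1{S_n-S_{n_0}}+M\sqrt\delta\Big).
\]
\item If the steps are chosen by line search, then
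\[
I(\psi_n)\le J(\phi_n)\le J(\phi_{n+\frac12})\le I(\psi_{n+\frac12})\le I(\psi_{n+1})\qquad(n\ge0),
\]
and
\[
E(\phi_n)\le C\Big(\frac1{n\,\bar\sigma(\delta)}+M\sqrt\delta\Big)\qquad(n\ge1).
\]
\end{enumerate}
\end{theorem}

The chain in (ii) is the conclusion that \cite[Proposition 2]{JL} draws from Hessian bounds on all iterates. Optimizing in $\delta$ gives convergence and rates.

\begin{cor}\label{cor:rates}
\begin{enumerate}[(i)]
\item Suppose that the steps are chosen by line search, or that they are positive with $\sigma_k\to0$ and $\sum_k\sigma_k=\infty$. Then $J(\phi_n)\to J_*$, and $T_{\phi_n}\to T_*$ in $L^s(\mu)$ for every $s\in[1,\infty)$.
\item Let $h$ be of type $p$ and put
\[
\alpha=\Big(2p-1-\frac4{d+1}\Big)^{-1}.
\]
Suppose that the steps are chosen by line search, or that $\sigma_n=\sigma_{n+1/2}=\tau M^{-1}(n+1)^{\alpha-1}$ with $0<\tau\le a_0\kappa_0$. Then, for $n\ge1$,
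\[
E(\phi_n)\le CMn^{-\alpha},\qquad\norm{T_{\phi_n}-T_*}_{L^1(\mu)}\le CMn^{-\alpha/p},
\]
where $C$ depends only on $\Om$, $h$, $\kappa_0$ and, in the second case, $\tau$.
\end{enumerate}
\end{cor}

\begin{remark}
For the quadratic cost, $d\ge2$, and a constant step $\sigma\le a_0/M$, Theorem~\ref{thm:main} gives
\[
E(\phi_n)\le C\Big(\frac1{n\sigma}+M(M\sigma)^{\frac{d+1}{2(d-1)}}\Big).
\]
For a general strictly convex cost, letting $\sigma\to0$ with $n\sigma\to t$ gives $\limsup E(\phi_n)\le C/t$. This is the decay found in \cite{GK} for the annealed mollified flow with power costs.
\end{remark}

\section{Step sizes and examples}\label{sec:examples}

\subsection{Step sizes}\label{sec:steps}

The step size rule used in the experiments of \cite{JL} compares the gain with $\sigma\norm{\nabla g}_2^2$, which can be infinite in the continuum. The following rule uses only values of $G$. Start from $\sigma=1/M$, and halve $\sigma$ as long as $G(\sigma/2)>G(\sigma)$. If the current potential is optimal, take $\sigma=0$.

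To see that this works, note that $\{g>-\infty\}$ is dense in $\Om$. Hence $\sigma\mapsto(\phi+\sigma g)^c(x)$ is a finite infimum of affine functions on $[0,\infty)$, and $G$ is concave and continuous with $G(0)=0$. If $\phi$ is not optimal, then $\nabla g\ne0$ by \eqref{eq:loj} below, so $G(\sigma)>0$ for small $\sigma$ by Theorem~\ref{thm:ascent}. The halving therefore stops. By concavity it stops at the best of the steps $2^{-j}/M$, $j\ge0$. If $\sigma_*$ maximizes $G$ on $[0,1/M]$, one of these steps lies in $[\sigma_*/2,\sigma_*]$, where $G\ge G(\sigma_*)/2$. This proves \eqref{eq:linesearch}.

\subsection{Examples}

In both examples $\Om=[0,1]^d$ and the cost is quadratic. The first shows that the error term in \eqref{eq:intro} has the right order. In particular, no step size depending only on $M$ and $\Om$ guarantees ascent, even after the $c$-transform has been applied.

\begin{prop}\label{prop:sharp}
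Let $d\ge2$. There is $a_d>0$ such that, for every sufficiently small $\sigma>0$, one can find densities $\mu,\nu\le8^d$ and a $c$-concave $\phi$ with $T_{\phi\#}\mu\le8^d$ for which $g=\grad J(\phi)$ satisfies
\[
J(\phi+\sigma g)\le I\big((\phi+\sigma g)^c\big)\le J(\phi)-a_d\,\sigma^{\frac{2d}{d-1}} .
\]
\end{prop}

The second shows that the power of $S_n-S_{n_0}$ in Theorem~\ref{thm:main} cannot be improved.

\begin{prop}\label{prop:slow}
Let $d\ge1$, let $j\ge2$ be an integer, and take $\mu(x)=jx_1^{j-1}$, $\nu(y)=2jy_1^{2j-1}$ and $M=2j$. There is $a_j'>0$ such that, for $\phi_0=0$ and any steps $\sigma_k\in[0,1/M]$,
\[
E(\phi_n)\ge a_j'\,(1+S_n)^{-1-\frac3{j-1}}\ge a_j'\,(1+n)^{-1-\frac3{j-1}} .
\]
\end{prop}

For steps in this range, which contains those analyzed in \cite{JL}, the exponential convergence seen in experiments thus fails for some polynomial densities. For $d=1$, the exponent $\alpha=1$ of Corollary~\ref{cor:rates} is optimal.

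\appendix

\section{Proofs}

As in \cite{JL}, the central object is the Bregman divergence of $J$. Fix a continuous $\phi$, and let $\rho=T_{\phi\#}\mu$ and $g=\grad J(\phi)$. For continuous $f$ and almost every $x$, define
\begin{equation}\label{eq:defb}
\begin{aligned}
b_f(x)&=\phi^c(x)-f(T_\phi(x))-(\phi+f)^c(x)\\
&=\max_{y\in\Om}\big[f(y)-f(T_\phi(x))-\gamma_\phi(x,y)\big].
\end{aligned}
\end{equation}
Then $b_f\ge0$ and
\begin{equation}\label{eq:expansion}
J(\phi+f)-J(\phi)=\int f\,d(\nu-\rho)-\int b_f\,d\mu .
\end{equation}
If $\phi$ is $c$-concave, the choice $f=\phi_*-\phi$ and \eqref{eq:weak} give
\begin{equation}\label{eq:loj}
E(\phi)\le2L\norm{\nabla g}_1 .
\end{equation}

We begin with a trace inequality, which is the source of the exponents in Theorem~\ref{thm:ascent}.

\begin{lemma}\label{lem:trace}
Let $\Pi$ be a finite, nonnegative, symmetric measure on $\Om\times\Om$ such that
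\begin{equation}\label{eq:growth}
\iint_{B\times B}|y-y'|^2\,d\Pi\le r\qquad\text{for every $r>0$ and every closed ball $B$ of radius $r$.}
\end{equation}
Set $N(f)=\big(\iint|f(y)-f(y')|^2\,d\Pi\big)^{1/2}$. Then $N(f)\le C\Lip(f)$. If $d\ge2$, $f\in\cD$ and $0<\ell\le1$, then also
\[
N(f)^2\le C\big(\ell^{1-d}\norm{\nabla f}_2^2+\ell^2\norm{\Delta f}_\infty^2\big).
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:growth} with $B\supset\Om$.

\textbf{Step 1.} We show that
\begin{equation}\label{eq:onescale}
N(P_tF)\le Ct^{-(d+1)/4}\norm{F}_2\qquad(0<t\le1).
\end{equation}
Put $r=\sqrt t$, $\theta(y,y')=\min(1,|y-y'|/r)$ and $k(z)=r^{-d}e^{-|z|/r}$. We apply the first bound in \eqref{eq:kernel} if $|y-y'|>r$, and otherwise the second bound along the segment $[y,y']$. This gives
\[
|H_t(y,z)-H_t(y',z)|\le C\theta(y,y')\big(k(y-z)+k(y'-z)\big).
\]
Since $\int k\le C$, the Cauchy--Schwarz inequality and the symmetry of $\Pi$ yield
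\[
N(P_tF)^2\le C\norm{F}_2^2\,\sup_z\int k(y-z)\,d\Lambda(y),\qquad\text{where }\Lambda(A)=\iint_{A\times\Om}\theta^2\,d\Pi .
\]
Let $B$ be a ball of radius $r$. Split $B\times\Om$ into the set where $|y-y'|\le r$ and the sets where $2^ir<|y-y'|\le2^{i+1}r$, $i\ge0$. Applying \eqref{eq:growth} to balls concentric with $B$, we find
\[
\Lambda(B)\le\frac{2r}{r^2}+\sum_{i\ge0}\frac{(2^{i+1}+1)r}{(2^ir)^2}\le\frac8r .
\]
Summing over a lattice of such balls gives $\int k(y-z)\,d\Lambda(y)\le Cr^{-d-1}$, which proves \eqref{eq:onescale}.

\textbf{Step 2.} We may assume that $f$ has mean zero. Write
\[
f=(f-P_{\ell^2}f)+P_1f-\int_{\ell^2}^1P_{t/2}\big(\Delta P_{t/2}f\big)\,dt .
\]
For the first term we use \eqref{eq:lip}. For the second we use \eqref{eq:onescale} and the Poincar\'e inequality. For the third we use \eqref{eq:onescale} and the bound $\norm{\Delta P_{t/2}f}_2\le t^{-1/2}\norm{\nabla f}_2$, which follows from the spectral theorem. By Minkowski's inequality,
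\[
N(f)\le C\ell\norm{\Delta f}_\infty+C\norm{\nabla f}_2\Big(1+\int_{\ell^2}^1t^{-(d+3)/4}\,dt\Big).
\]
Since $d\ge2$, the last parenthesis is at most $C\ell^{(1-d)/2}$.
\end{proof}

The next lemma takes the place of the Hessian bounds. Its constants do not depend on $\phi$.

\begin{lemma}\label{lem:bregman}
Let $\delta,\ell\in(0,1]$. If $f$ is Lipschitz, then
\begin{equation}\label{eq:b1}
\int_\Om b_f\,dx\le\frac{C}{\kappa(\delta)}\Lip(f)^2+C\delta\Lip(f).
\end{equation}
If $f\in\cD$, then
\begin{equation}\label{eq:b2}
\int_\Om b_f\,dx\le\frac{C}{\kappa(\delta)}\Big(\ell^{1-d}\norm{\nabla f}_2^2+\ell^2\norm{\Delta f}_\infty^2\Big)+C\delta\norm{\Delta f}_\infty .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1.} We first discard the scales below $\delta$. For $j=0,\dots,2d$, let $A_j$ be the real line with the intervals $(i\delta,(i+1)\delta)$, $i\equiv j\pmod{2d+1}$, removed. Put $K_j=\Om\cap A_j^d$. This set is a finite union of compact cells of diameter at most $C\delta$, at mutual distance at least $\delta$. A real number is missing from at most one $A_j$. Hence any two points of $\Om$, having $2d$ coordinates in total, lie in a common $K_j$.

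For each nonempty $K=K_j$, let $\phi_K$ equal $\phi$ on $K$ and $-\infty$ elsewhere, and set
\[
b^K_f=\phi_K^c-f\circ T_{\phi_K}-(\phi_K+f)^c\ge0 .
\]
For almost every $x$, we have $b_f(x)=b_f^K(x)$ as soon as $K$ contains both $T_\phi(x)$ and a minimizer in the definition of $(\phi+f)^c(x)$. Therefore $b_f\le\sum_jb_f^{K_j}$, and it is enough to treat one set $K$.

Choose a point in each cell of $K$, and let $\hat y$ be the point chosen in the cell of $y$. The function $\hat f(y)=f(\hat y)$ is continuous on $K$, and
\begin{equation}\label{eq:freeze}
b_f^K\le b^K_{\hat f}+C\delta\Lip(f).
\end{equation}
For $y,y'\in K$ we also note that
\begin{equation}\label{eq:cells}
\hat y\ne\hat y'\quad\Longrightarrow\quad|y-y'|\ge\delta\ \text{ and }\ |\hat y-\hat y'|\le C|y-y'| .
\end{equation}

\textbf{Step 2.} Next we bound $b^K_{\hat f}$ by a variance. Let $\Psi(x,s)=(\phi_K+s\hat f)^c(x)$. Testing with $y=T_{\phi_K}(x)$ gives $\Psi(x,-1)\le\Psi(x,0)+\hat f(T_{\phi_K}(x))$, so
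\[
b_{\hat f}^K(x)\le2\Psi(x,0)-\Psi(x,1)-\Psi(x,-1).
\]
Let $m$ be a purely atomic probability measure whose atoms are dense in $K$. For $\eps>0$, define
\[
\Psi_\eps(x,s)=-\eps\log\int\exp\Big(\frac{\phi(y)+s\hat f(y)-h(y-x)}\eps\Big)\,dm(y),
\]
and let $m_x$ be the probability measure obtained by normalizing the measure under this integral. It depends also on $s$ and $\eps$. For $|s|\le1$, the functions $\Psi_\eps$ are uniformly bounded and converge pointwise to $\Psi$ as $\eps\to0$. Moreover,
\[
-\partial_s^2\Psi_\eps(x,s)=\frac1{2\eps}\iint|\hat f(y)-\hat f(y')|^2\,dm_x(y)\,dm_x(y').
\]
We now use the identity $2u(0)-u(1)-u(-1)=-\int_{-1}^1(1-|s|)u''(s)\,ds$ and dominated convergence. They give
\begin{equation}\label{eq:variance}
\int_\Om b^K_{\hat f}\,dx\le\sup_{\eps>0,\ |s|\le1}\iint|f(\hat y)-f(\hat y')|^2\,dQ,\qquad Q=\frac1{2\eps}\int_\Om m_x\otimes m_x\,dx .
\end{equation}

\textbf{Step 3.} Fix $\eps$ and $s$. We prove a growth bound for $Q$. Let $B$ be a closed ball with center $y_0$, radius $r$ and $m(B)>0$, and let $m_x^B$ be $m_x$ conditioned on $B$. For a bounded map $\Phi\colon K\to\R^d$, the vector field $V(x)=\int\Phi\,dm_x^B$ is Lipschitz on $\Om$. For almost every $x$, the function $h$ is differentiable at $y-x$ for every atom $y$ of $m$. At such $x$, differentiation under the integral gives
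\[
\operatorname{div}V(x)=\frac1{2\eps}\iint\big(\Phi(y)-\Phi(y')\big)\cdot\big(\nabla h(y-x)-\nabla h(y'-x)\big)\,dm_x^B(y)\,dm_x^B(y').
\]
By the divergence theorem,
\begin{equation}\label{eq:div}
\int_\Om\operatorname{div}V\,dx\le\mathcal H^{d-1}(\partial\Om)\sup_{B\cap K}|\Phi| .
\end{equation}
Take $\Phi(y)=y-y_0$. By the monotonicity of $\nabla h$ and \eqref{eq:cells}, the integrand in the formula for $\operatorname{div}V$ is at least $C^{-1}\kappa(\delta)|\hat y-\hat y'|^2$. Since $m_x^B\ge m_x$ on $B$, we obtain
\begin{equation}\label{eq:Qgrowth}
\iint_{B\times B}|\hat y-\hat y'|^2\,dQ\le\frac{Cr}{\kappa(\delta)} .
\end{equation}
This bound is trivial when $m(B)=0$.

Let $\hat Q$ be the image of $Q$ under $(y,y')\mapsto(\hat y,\hat y')$. A ball of radius $r<\delta/2$ contains at most one chosen point. The preimage under $y\mapsto\hat y$ of a ball of radius $r\ge\delta/2$ lies in a ball of radius $Cr$. By \eqref{eq:Qgrowth}, the measure $\Pi=C^{-1}\kappa(\delta)\hat Q$ therefore satisfies \eqref{eq:growth} for a suitable $C$.

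\textbf{Step 4.} Lemma~\ref{lem:trace}, together with \eqref{eq:freeze} and \eqref{eq:variance}, now gives \eqref{eq:b1}. Using also \eqref{eq:lip}, it gives \eqref{eq:b2} for $d\ge2$.

For $d=1$, take $B\supset\Om$ and $\Phi(y)=\int_{\min\Om}^{\hat y}|f'|^2$ in Step 3. This function is nondecreasing. By \eqref{eq:cells} and the Cauchy--Schwarz inequality, the integrand in the formula for $\operatorname{div}V$ is at least
\[
C^{-1}\kappa(\delta)\,|\Phi(y)-\Phi(y')|\,|\hat y-\hat y'|\ge C^{-1}\kappa(\delta)\,|f(\hat y)-f(\hat y')|^2 .
\]
So \eqref{eq:div} bounds the right side of \eqref{eq:variance} by $C\norm{f'}_2^2/\kappa(\delta)$, and \eqref{eq:b2} follows in this case too.
\end{proof}

The last ingredient is the majorant described in the introduction.

\begin{lemma}\label{lem:obstacle}
Let $v\in\cD$ satisfy $\Delta v\ge-M$. There is $f\in\cD$ with $\norm{\Delta f}_\infty\le2M$ such that $q=f-v$ is nonnegative and
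\begin{align}
\int\nabla f\cdot\nabla v&=\norm{\nabla f}_2^2+2M\norm{q}_1,\label{eq:compl}\\
\norm{\nabla v}_1^2&\le C\big(\norm{\nabla f}_2^2+M\norm{q}_1\big).\label{eq:L1}
\end{align}
\end{lemma}

\begin{proof}
On $H^1(\Om)$, consider the continuous convex functional
\[
q\longmapsto\int_\Om\Big[\frac12|\nabla q|^2+\max(2Mq,-Mq)-q\,\Delta v\Big].
\]
It is coercive, because the middle term is at least $M|q|$ and $|\int q\,\Delta v|\le\norm{\nabla q}_2\norm{\nabla v}_2$. Where $q<0$, the last two terms add up to $|q|(M+\Delta v)\ge0$. Replacing $q$ by its positive part therefore does not increase the functional, and there is a minimizer $q\ge0$.

The middle term defines a continuous convex functional on $L^2$. By the sum rule for subdifferentials, there is a function $\chi$ with $-M\le\chi\le2M$ and $\chi=2M$ almost everywhere on $\{q>0\}$, such that $\Delta(v+q)=\chi$ with Neumann conditions. Put $f=v+q$. Then $f$ and $q$ belong to $\cD$, and
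\[
\int\nabla f\cdot\nabla v=\norm{\nabla f}_2^2-\int\nabla f\cdot\nabla q=\norm{\nabla f}_2^2+\int\chi q ,
\]
which is \eqref{eq:compl}.

Both $\Delta v$ and $\chi$ have mean zero and are at least $-M$, so $\norm{\Delta q}_1\le4M|\Om|$. By \eqref{eq:duhamel} and \eqref{eq:smoothing},
\[
\norm{\nabla q}_1\le C\big(t^{-1/2}\norm{q}_1+t^{1/2}M\big)\qquad\text{for all }t>0 .
\]
Optimizing in $t$ gives $\norm{\nabla q}_1^2\le CM\norm{q}_1$. Since $v=f-q$, this implies \eqref{eq:L1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ascent}]
Take $\ell=\delta^{1/(d+1)}$, so that $M\sigma/\kappa(\delta)\le a_0\ell^{d-1}$. Let $f\in\cD$ satisfy $\norm{\Delta f}_\infty\le2M$. By \eqref{eq:b2} and $\mu\le M$,
\[
\int b_{\sigma f}\,d\mu\le Ca_0\sigma\big(\norm{\nabla f}_2^2+M^2\delta\big)+C\sigma M^2\delta .
\]
Fix $a_0\le1$ with $Ca_0\le\frac12$. Then \eqref{eq:expansion} and \eqref{eq:weak} give
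\begin{equation}\label{eq:smoothstep}
J(\phi+\sigma f)-J(\phi)\ge\sigma\Big(\int\nabla f\cdot\nabla g-\frac12\norm{\nabla f}_2^2-C_0M^2\delta\Big).
\end{equation}
If $\rho\le\nu+2M$ we may take $f=g$, which proves the last assertion of the theorem.

In general, fix $t>0$ and let $f=g^t+q$ be given by Lemma~\ref{lem:obstacle} with $v=g^t$. By \eqref{eq:approx} we have $g\le f+Mt$ everywhere, so
\[
(\phi+\sigma g)^c\ge(\phi+\sigma f)^c-\sigma Mt .
\]
Also $\int(f-g)\,d\nu\le M\norm{q}_1+2Mt$, because $\nu\le M$. Hence
\[
J(\phi+\sigma g)\ge J(\phi+\sigma f)-\sigma M\norm{q}_1-3\sigma Mt .
\]
Since $\Lip(f)\le CM$, the bounds \eqref{eq:approx} and the identity \eqref{eq:compl} give
\[
\int\nabla f\cdot\nabla g\ge\norm{\nabla f}_2^2+2M\norm{q}_1-CM\sqrt t .
\]
Combining the last two displays with \eqref{eq:smoothstep}, we find
\[
\frac{J(\phi+\sigma g)-J(\phi)}\sigma\ge\frac12\norm{\nabla f}_2^2+M\norm{q}_1-C_0M^2\delta-CM(\sqrt t+t).
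\]
By \eqref{eq:L1}, the first two terms on the right add up to at least $a\norm{\nabla g^t}_1^2$, with $a>0$ depending only on $\Om$. Letting $t\to0$ proves \eqref{eq:ascent}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maps}]
Let $f(y)=sy_i$ with $s>0$. Taking $y=T_*(x)$ in \eqref{eq:defb}, for both $f$ and $-f$, gives
\[
s\,\big|\big(T_*(x)-T_\phi(x)\big)_i\big|\le\gamma_\phi\big(x,T_*(x)\big)+b_f(x)+b_{-f}(x).
\]
We integrate against $\mu$, apply \eqref{eq:gap} and \eqref{eq:b1}, and sum over $i$. The result is
\[
\norm{T_\phi-T_*}_{L^1(\mu)}\le C\Big(\frac{E(\phi)}s+\frac{Ms}{\kappa(\delta)}+M\delta\Big),
\]
and it remains to optimize in $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We follow the classical argument for gradient methods, whose continuous-time form is used in \cite{GK}. Put $e_n=J_*-J(\phi_n)$ and $e_{n+1/2}=J_*-I(\psi_{n+1/2})$. The potentials appearing here are all $c$-concave. By \eqref{eq:transform}, \eqref{eq:loj}, Theorem~\ref{thm:ascent} and their counterparts for $I$, every step with $\sigma_k\le\bar\sigma(\delta)$ satisfies
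\begin{equation}\label{eq:recursion}
e_{k+1/2}\le e_k-\sigma_k\big(2\beta e_k^2-C_0M^2\delta\big),\qquad\beta=\frac a{8L^2}.
\end{equation}
Let $\eta=\max(C_0,\sqrt{C_0/\beta})\,M\sqrt\delta$. Then $C_0M^2\delta\le\beta\eta^2$. Since $\sigma_k\le1/M$, we also have $\sigma_kC_0M^2\delta\le\eta$. Consequently,
\[
e_{k+1/2}\le e_k-\beta\sigma_ke_k^2\quad\text{if }e_k\ge\eta,\qquad e_{k+1/2}\le2\eta\quad\text{if }e_k<\eta .
\]
In particular, the inequality $e_k\le2\eta$ is preserved by every such step. So either $e_n\le2\eta$, or $e_k>2\eta$ for all $n_0\le k\le n$. In the second case $1/e_{k+1/2}\ge1/e_k+\beta\sigma_k$ for $n_0\le k<n$, and summing gives $e_n\le1/(\beta(S_n-S_{n_0}))$. This proves (i).

Under \eqref{eq:linesearch} all gains are nonnegative, and the chain in (ii) follows from \eqref{eq:transform}. Each gain is also at least $\frac12G(\bar\sigma(\delta))$. Hence \eqref{eq:recursion} holds for every $k$ with $\sigma_k$ replaced by $\frac12\bar\sigma(\delta)$, and the same argument gives the bound in (ii).
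\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
(i) In both cases, Theorem~\ref{thm:main} gives $\limsup_nE(\phi_n)\le CM\sqrt\delta$ for every $\delta$. Thus $E(\phi_n)\to0$. Lemma~\ref{lem:maps} then gives $\limsup_n\norm{T_{\phi_n}-T_*}_{L^1(\mu)}\le CM\delta$ for every $\delta$. The maps take values in $\Om$, so they converge in each $L^s(\mu)$ with $s<\infty$.

(ii) Put $\theta=p-2+\frac{d-1}{d+1}$. Then $\bar\sigma(\delta)\ge a_0\kappa_0M^{-1}\delta^\theta$ and $2\alpha\theta=1-\alpha$. Take $n_0=\lfloor n/2\rfloor$ and $\delta=(n_0+1)^{-2\alpha}$, so that
\[
\sqrt\delta\le2n^{-\alpha},\qquad\bar\sigma(\delta)\ge a_0\kappa_0M^{-1}(n_0+1)^{\alpha-1}.
\]
The prescribed steps then satisfy $\sigma_k\le\bar\sigma(\delta)$ for $k\ge n_0$, and $S_n-S_{n_0}\ge\tau M^{-1}n^\alpha$. For the line search we have $n\bar\sigma(\delta)\ge a_0\kappa_0M^{-1}n^\alpha$. In both cases Theorem~\ref{thm:main} gives $E(\phi_n)\le CMn^{-\alpha}$. The bound on the maps follows from Lemma~\ref{lem:maps} with $\delta=n^{-\alpha/p}$.
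\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\textbf{Step 1.} We construct an example in which a thin slab is transported to a thin tube. Let $r$ be the reciprocal of a large integer, and put $w=(8r)^{d-1}$ and $\omega=\pi/r$. Write $y=(y_1,y')$ and define
\begin{gather*}
X=[0,w]\times[0,\tfrac18]^{d-1},\qquad Y=[0,1]\times[0,r]^{d-1},\qquad Z=[\tfrac78,1]^d,\\
\mu=\mathbf 1_X+(1-r^{d-1})8^d\,\mathbf 1_Z,\qquad\nu=\mathbf 1_Y+(1-r^{d-1})8^d\,\mathbf 1_Z .
\end{gather*}
For $0\le\eta\le\frac12$, let
\[
U_\eta(y)=\frac w2y_1^2-\frac{\eta w}{\omega^2}\cos\omega y_1+\frac{|y'|^2}{16r}\quad\text{on }Y,\qquad U_\eta(y)=\frac{|y|^2-1}2\quad\text{on }Z,
\]
and $U_\eta=+\infty$ elsewhere. Set $\phi=(\frac12|\cdot|^2-U_\eta)^{cc}$. Then $T_\phi(x)$ maximizes $x\cdot y-U_\eta(y)$.

Note that $U_\eta=O(r)$ on $Y$. For $x\in X$, the maximum over $Y$ is at least $-O(r)$, while the maximum over $Z$ is at most
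\[
w+\frac{d-1}8-\frac{49d}{128}+\frac12\le w-\frac9{64}.
\]
For $x\in Z$, the maximum over $Z$ is $(|x|^2+1)/2\ge81/64$, while the maximum over $Y$ is at most $1+O(r)$. Moreover, $U_\eta$ is convex on $Y$, and $\nabla U_\eta$ is a diffeomorphism from $Y$ onto $X$ with Jacobian $1+\eta\cos\omega y_1$.

For small $r$ it follows that $T_\phi$ is the inverse of this diffeomorphism on $X$ and the identity on $Z$. Hence
\[
\rho-\nu=\eta\cos(\omega y_1)\,\mathbf 1_Y .
\]
Every point of $Y\cup Z$ is a maximizer for some $x$, so $\phi=\frac12|\cdot|^2-U_\eta$ on $Y\cup Z$. When $\eta=0$ we have $\rho=\nu$, which identifies the optimal map: $T_*(x)=(x_1/w,8rx')$ on $X$, and $T_*(x)=x$ on $Z$.

On $X$, the maps $T_\phi$ and $T_*$ differ only in the first coordinate, and by at most $\eta/\omega$. Since $\partial_{11}U_\eta\le2w$ on $Y$, formula \eqref{eq:gap} gives
\begin{equation}\label{eq:before}
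E(\phi)\le w\,(\eta/\omega)^2\,r^{d-1}\le8^{d-1}\eta^2r^{2d}.
\end{equation}

\textbf{Step 2.} We have $g=-\eta\cos(\omega y_1)W(y')$, where $W\ge0$ solves $(\omega^2-\Delta)W=\mathbf 1_{[0,r]^{d-1}}$ on $[0,1]^{d-1}$ with Neumann conditions. On $[0,r]^{d-1}$, the function $(d\omega^2)^{-1}\prod_{i\ge2}\cos(\omega y_i/2)$ is a subsolution. It has zero normal derivative on the faces $y_i=0$ and vanishes on the faces $y_i=r$. By comparison,
\[
\omega^2W\ge2^{1-d}/d\qquad\text{on }[0,2r/3]^{d-1}.
\]
Given $\eta>0$ and a small $\sigma$, let $r$ be the largest reciprocal of an integer for which $d\,2^{d-1}(1+1/\eta)\,w\le\sigma$. Then
\begin{equation}\label{eq:overshoot}
\eta\Big(\frac{\sigma\omega^2W}w-1\Big)\ge1\qquad\text{on }[0,2r/3]^{d-1}.
\end{equation}

\textbf{Step 3.} Let $x\in X$ be such that $z=T_*(x)$ satisfies $z'\in[0,r/2]^{d-1}$ and $\dist(z_1,r\mathbb Z)\ge r/3$. These points have total $\mu$-measure $\frac13(r/2)^{d-1}$. We claim that $y=T_{\phi+\sigma g}(x)$ satisfies $|y-z|\ge r/7$.

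Otherwise $y'\in[0,2r/3]^{d-1}$ and $\dist(y_1,r\mathbb Z)\ge r/6$. In particular $y\in Y$, $0<y_1<1$ and $|\sin\omega y_1|\ge\frac12$. The first-order condition $x_1=\partial_1(U_\eta-\sigma g)(y)$ reads
\[
y_1-z_1=\frac\eta\omega\Big(\frac{\sigma\omega^2W(y')}w-1\Big)\sin\omega y_1 .
\]
By \eqref{eq:overshoot} this forces $|y_1-z_1|\ge r/(2\pi)>r/7$, a contradiction.

Thus $\norm{T_{\phi+\sigma g}-T_*}_{L^1(\mu)}\ge2^{1-d}r^d/21$. Apply Lemma~\ref{lem:maps} to $(\phi+\sigma g)^{cc}$, with $\kappa\equiv1$ and $\delta\to0$. It gives
\[
J_*-I\big((\phi+\sigma g)^c\big)=E\big((\phi+\sigma g)^{cc}\big)\ge2\beta_d\,r^{2d},
\]
where $\beta_d>0$ depends only on $d$. Now fix $\eta\in(0,\frac12]$ with $8^{d-1}\eta^2\le\beta_d$. By \eqref{eq:before}, $I((\phi+\sigma g)^c)\le J(\phi)-\beta_dr^{2d}$. Since $r^{d-1}$ is comparable to $\sigma$, this and \eqref{eq:transform} prove the proposition.
\end{proof}

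\begin{proof}[Proof of Proposition~\ref{prop:slow}]
The densities depend only on the first coordinate. Both the $c$-transform and the gradient step preserve this property of the potentials, so we may assume $d=1$. The distribution functions of $\mu$ and $\nu$ are $x^j$ and $y^{2j}$, and $T_*(x)=\sqrt x$.

Suppose that $\phi(y)=y^2/2-u(y)$, where $u'$ is an increasing homeomorphism of $[0,1]$. This holds for $\phi_0$. The curve $\Gamma=\{(x,y):x=u'(y)\}$ is the graph of $T_\phi$ over the $x$-axis and of $T_{\phi^c}$ over the $y$-axis. Put $R(x,y)=x^j-y^{2j}$. The distribution function of $\rho$ is $u'(y)^j$, so $g'(y)=R(u'(y),y)$.

A step on $J$ thus replaces $u'$ by $u'-\sigma(u')^j+\sigma y^{2j}$. As $\sigma\le1/M$, this is again an increasing homeomorphism of $[0,1]$. In other words, the step moves each point $(x,y)\in\Gamma$ to $(x-\sigma R,y)$. In the same way, a step on $I$ preserves this class of curves and moves $(x,y)$ to $(x,y+\sigma R)$. If $R\ge0$ at a point, then after either move the new value lies in $[(1-M\sigma)R,R]\subset[0,R]$.

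Initially $\Gamma$ is the diagonal, and $0\le R(s,s)\le s^j$. After $n$ iterations, the point that started at $(s,s)$ therefore satisfies
\[
x\ge s-S_ns^j,\qquad y\le s+S_ns^j .
\]
Let $0<\xi\le\xi_n:=\frac1{49}(1+S_n)^{-1/(j-1)}$ and $s=4\xi$. Then $S_ns^{j-1}\le\frac12$, so $x\ge2\xi$ and $y\le6\xi$. Writing $\phi_n=y^2/2-u_n$, we get $u_n'(6\xi)\ge2\xi$, and in particular $T_{\phi_n}(\xi)\le6\xi$. Since $\sqrt\xi\ge7\xi$,
\[
\gamma_{\phi_n}\big(\xi,T_*(\xi)\big)=\int_{T_{\phi_n}(\xi)}^{\sqrt\xi}\big(u_n'(y)-\xi\big)\,dy\ge\int_{6\xi}^{7\xi}\xi\,dy=\xi^2 .
\]
By \eqref{eq:gap}, $E(\phi_n)\ge\frac j{j+2}\,\xi_n^{j+2}$, which is the first inequality. The second follows from $S_n\le2n/M\le n$.
\end{proof}

\begin{thebibliography}{CWVB09}

\bibitem[CDM25]{CDM} G.~Carlier, A.~Delalande and Q.~M\'erigot, \emph{Quantitative stability of the pushforward operation by an optimal transport map}, Found. Comput. Math. \textbf{25} (2025).

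\bibitem[CPP26]{CPP} E.~Cazelles, E.~Pauwels and L.~Portales, \emph{Statistical estimation of Monge transport maps via Brenier potentials}, arXiv:2604.22366.

\bibitem[CWVB09]{CWVB} R.~Chartrand, B.~Wohlberg, K.~Vixie and E.~Bollt, \emph{A gradient descent solution to the Monge--Kantorovich problem}, Appl. Math. Sci. \textbf{3} (2009), 1071--1080.

\bibitem[Dav89]{Dav} E.~B.~Davies, \emph{Heat kernels and spectral theory}, Cambridge University Press, 1989.

\bibitem[Del22]{Del} A.~Delalande, \emph{Nearly tight convergence bounds for semi-discrete entropic optimal transport}, Proceedings of AISTATS, 2022.

\bibitem[For26]{Ford} W.~Ford, \emph{Quantitative stability, coercivity and uniqueness of optimal transport plans}, arXiv:2609.35574.

\bibitem[GK26]{GK} L.~Ganedi and H.~Kouhkouh, \emph{Dual-ascent dynamics for optimal transport: continuum limits and convergence rates}, arXiv:2612.18090.

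\bibitem[GM96]{GM} W.~Gangbo and R.~J.~McCann, \emph{The geometry of optimal transportation}, Acta Math. \textbf{177} (1996), 113--161.

\bibitem[GS94]{GS} B.~Gustafsson and M.~Sakai, \emph{Properties of some balayage operators, with applications to quadrature domains and moving boundary problems}, Nonlinear Anal. \textbf{22} (1994), 1221--1245.

\bibitem[JL20]{JL} M.~Jacobs and F.~L\'eger, \emph{A fast approach to optimal transport: the back-and-forth method}, Numer. Math. \textbf{146} (2020), 513--544; arXiv:1905.12154.

\bibitem[JLL21]{JLL} M.~Jacobs, W.~Lee and F.~L\'eger, \emph{The back-and-forth method for Wasserstein gradient flows}, ESAIM Control Optim. Calc. Var. \textbf{27} (2021), Paper No.~28.

\bibitem[KZZC25]{KZZC} K.~Kim, B.~Zhou, C.~Zhu and X.~Chen, \emph{Sobolev gradient ascent for optimal transport: barycenter optimization and convergence analysis}, arXiv:2505.13660.

\bibitem[San15]{San} F.~Santambrogio, \emph{Optimal transport for applied mathematicians}, Birkh\"auser, 2015.

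\bibitem[WY13]{WY} F.-Y.~Wang and L.~Yan, \emph{Gradient estimate on convex domains and applications}, Proc. Amer. Math. Soc. \textbf{141} (2013). Theorem numbers refer to the preprint \emph{Gradient estimate on the Neumann semigroup and applications}, arXiv:1009.1965.

\end{thebibliography}

\end{document}
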